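# Optimal Rates of Bi-Lipschitz Blow-Up for Topologically Misspecified Normalising Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornish et al. (2020) proved that the bi-Lipschitz constant of a flow must diverge as it approaches a target whose support is not homeomorphic to that of the prior. We determine how quickly, assuming nothing further about the target. For a prior with positive continuous density on a closed connected orientable manifold of dimension $n\ge6$, Lévy–Prokhorov error $\epsilon$ requires a constant of at least $\epsilon^{-1/(3n)+o(1)}$ along a sequence $\epsilon\to0$. For a Gaussian prior of dimension at least five, the rate is $(\log(1/\epsilon))^{1/2-o(1)}$ in any data dimension. Both exponents are optimal. Passing to a sequence is unavoidable in general, but for manifold priors and regular targets we obtain a polynomial bound at every accuracy.

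## 1 Introduction

*Normalising flows* represent a target distribution $P_X^\star$ on $\mathbb R^{d_{\mathcal X}}$ by the law $f\#P_Z$ of $X$ in
$$Z\sim P_Z,\qquad X:=f(Z),$$
where $P_Z$ is a *prior* on $\mathbb R^{d_{\mathcal Z}}$ and $f$ is injective. The stability of such a model is governed by $\operatorname{BiLip}f$, the least $L\in[1,\infty]$ such that
$$L^{-1}|z-z'|\le|f(z)-f(z')|\le L|z-z'|\quad\text{for all }z,z'.$$

Cornish et al. (2020, Theorem 2.1) showed that if $\operatorname{supp}P_Z\not\cong\operatorname{supp}P_X^\star$ and $f_k\#P_Z\to P_X^\star$ weakly, then $\operatorname{BiLip}f_k\to\infty$. Their compactness argument gives no rate. Rates have since been derived from particular features of a target, such as separated modes. This leaves open what a topological mismatch costs by itself.

Our main contribution is to answer this question for two standard kinds of prior. Theorem 2.1 gives the optimal exponent for priors on closed manifolds, such as spheres and tori, and Theorem 2.2 does so for the Gaussian. The target need not have a density, and its support may be fractal or homotopy equivalent to that of the prior.

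Once the constants are allowed to grow, the maps $f_k$ need not have a convergent subsequence. We therefore study their images. We show that a fast enough approximation makes these images uniformly locally contractible and allows discs in their limit to be pulled apart. Recognition theorems from geometric topology then identify the limit.

## 2 Bi-Lipschitz Rates for Pushforwards

We measure error by the Lévy–Prokhorov metric
$$\rho(P,Q):=\inf\{\epsilon>0:P(A)\le Q(A^\epsilon)+\epsilon\text{ for all Borel }A\},$$
where $A^\epsilon$ is the open $\epsilon$-neighbourhood of $A$. This metrises weak convergence. The cost of reaching accuracy $\epsilon$ is
$$\Lambda(\epsilon):=\inf\{\operatorname{BiLip}f\mid f:\mathbb R^{d_{\mathcal Z}}\to\mathbb R^{d_{\mathcal X}},\ \rho(f\#P_Z,P_X^\star)\le\epsilon\}.$$
In this notation, the theorem of Cornish et al. says that $\Lambda(\epsilon)\to\infty$.

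We call $P_Z$ an *$n$-manifold prior* if its support $M$ is a compact, connected, orientable, smooth $n$-dimensional submanifold without boundary, and for some $c>0$,
$$P_Z(B(z,s))\ge cs^n\qquad(z\in M,\ 0<s\le1).\tag{1}$$
Any positive continuous density on $M$ satisfies (1).

**Theorem 2.1.** *Let $P_Z$ be an $n$-manifold prior with $n\ge6$. Every probability measure $P_X^\star$ with $\operatorname{supp}P_X^\star\not\cong M$ satisfies*
$$\limsup_{\epsilon\to0}\frac{\log\Lambda(\epsilon)}{\log(1/\epsilon)}\ge\frac1{3n}.$$
*If $P_Z$ has a smooth positive density on $M$ and $d_{\mathcal X}\ge3d_{\mathcal Z}+1$, some such target gives equality.*

Thus the two supports are forced to be homeomorphic even when the constants grow polynomially, provided the exponent is below $1/(3n)$. Equality also occurs for bijective flows once the prior is padded with zero coordinates.

A Gaussian prior can hide a mismatch in its tails, and this changes the scale of the answer.

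**Theorem 2.2.** *Let $P_Z$ be the standard Gaussian on $\mathbb R^n$, with $n\ge5$ or $n=d_{\mathcal X}$. Every probability measure $P_X^\star$ with $\operatorname{supp}P_X^\star\not\cong\mathbb R^n$ satisfies*
$$\limsup_{\epsilon\to0}\frac{\log\Lambda(\epsilon)}{\log\log(1/\epsilon)}\ge\frac12.$$
*Whenever $d_{\mathcal X}\ge n$, some such target gives equality.*

Without assumptions on the target, no rate can hold at every accuracy.

**Proposition 2.3.** *Let $P_Z$ be atomless, $d_{\mathcal X}\ge\max(2,d_{\mathcal Z})$, and $\omega(\epsilon)\to\infty$ as $\epsilon\to0$. Some target with support $\mathbb R^{d_{\mathcal X}}$ has $\Lambda(\epsilon)\le\omega(\epsilon)$ along a sequence $\epsilon\to0$.*

Mild regularity excludes this behaviour. A set is a *Lipschitz neighbourhood retract* if some neighbourhood admits a Lipschitz retraction onto it. Finite polyhedra and compact smooth submanifolds, with or without boundary, are examples.

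**Theorem 2.4.** *Let $P_Z$ be an $n$-manifold prior with $n\ge5$. Suppose $Y=\operatorname{supp}P_X^\star\not\cong M$ is a compact Lipschitz neighbourhood retract, and that for some $a,c>0$ we have $P_X^\star(B(y,s))\ge cs^a$ whenever $y\in Y$ and $s\le1$. Then there is $c'>0$ such that every $f$ satisfies*
$$\rho(f\#P_Z,P_X^\star)\ge c'(\operatorname{BiLip}f)^{-\max(3n,2a)}.$$

All proofs are given in Section B of the Supplement.

### 2.1 Practical Implications

Since $\rho\le\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\rho^2\le W_1$, our lower bounds transfer to the usual training objectives. Our extremal examples converge in total variation, so the exponents in Theorems 2.1 and 2.2 are optimal for that distance too.

A residual flow with $\ell$ blocks of Lipschitz constant $\kappa<1$ has $\operatorname{BiLip}f\le(1-\kappa)^{-\ell}$ (Behrmann et al., 2019, Lemma 2). In the setting of Theorem 2.1, any mismatch therefore requires depth
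$$\ell\ge(1-o(1))\frac{\log(1/\epsilon)}{3n\log(1/(1-\kappa))}$$
along a sequence of accuracies, whatever the width.

Finally, suppose the target is only within $\epsilon$ of a fixed measure satisfying the assumptions of Theorem 2.4. By the triangle inequality, fitting it to accuracy $\epsilon$ requires $\operatorname{BiLip}f\ge c\epsilon^{-1/\max(3n,2a)}$. In this setting, this makes the modulus in Corollary 2.2 of Cornish et al. (2020) explicit.

## 3 Comparison with Related Results

### 3.1 Comparison with Bounds for Generative Models

Tanielian et al. (2020) and Salmona et al. (2022) use Gaussian isoperimetry to bound the error of Lipschitz generators on targets with separated modes. Tam et al. (2026) bound moments of the Jacobian for multimodal and heavy-tailed targets. Verine et al. (2023) bound the total variation error of bi-Lipschitz flows using sets of unusually high or low mass. Iske and Schönlieb (2026) give complementary approximation results when the constants are not uniformly bounded.

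These lower bounds can be stronger than ours for the targets they address, but each is expressed through a specific quantitative feature of the target. To our knowledge, Theorems 2.1 and 2.2 are the first optimal rates that follow from non-homeomorphism alone. The case $n=d_{\mathcal X}$ of Theorem 2.2 is elementary and close in spirit to the low-density bound of Verine et al.

### 3.2 Other Related Work

Recovering the topology of a set from approximations at many scales goes back to Reifenberg (1960). Our final step follows Grove, Petersen and Wu (1990), whose theory takes uniform local contractibility as its input. Our work lies in deriving this property, and the disjoint discs property, from closeness of measures at the optimal rate.

We borrow three further ideas. Randomly translated grids come from the deformation theorem of Federer and Fleming (1960). The use of duality to extend connectivity past the middle dimension comes from the theory of cell-like maps (Lacher, 1977). Extending an embedding by two shears is due to Klee (1955).

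## 4 Conclusion and Future Work

We have found the smallest growth exponent compatible with a topological mismatch for manifold priors and for Gaussian priors. Unlike the qualitative theorem, our results restrict the prior. Some such restriction is necessary (Section B.3), but we have not settled manifold priors with boundary, nonorientable ones, or the dimensions excluded from Theorems 2.1 and 2.2. We also do not know whether $1/(3n)$ is attained in small codimension.

# Supplementary Material

## A Guide to Notation

| Notation | Meaning |
|---|---|
| $\mu,\ \nu,\ Y,\ d$ | $P_Z$, $P_X^\star$, $\operatorname{supp}P_X^\star$ and $d_{\mathcal Z}$ |
| $d_H$ | Hausdorff distance |
| $C,\ c$ | Positive constants, independent of the indices $i,j,k$, that may change between lines |
| Disc in $A$ | A continuous map from the closed 2-disc to $A$ |
| Displacement of $p$ | The supremum of the distance from $x$ to $p(x)$ |
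| Size of a homotopy | The supremum of the diameters of its tracks |
| $H_q,\ \check H^q$ | Integral singular homology and Čech cohomology |

## B Proofs

### B.1 Preliminaries

A sequence of metric spaces $Y_k$ is *uniformly $LC^n$* if for every $\epsilon>0$ there is $\delta>0$ with the following property. For all $k$ and $0\le q\le n$, every map $S^q\to Y_k$ with image of diameter below $\delta$ extends over the ball with image of diameter below $\epsilon$. For closed $n$-manifolds, this amounts to having a common contractibility function (Petersen, 1990). For each $\epsilon$ it suffices to check all large $k$, since each closed manifold has the property individually.

A space has the *disjoint discs property* if any two discs in it can be uniformly approximated by discs with disjoint images.

We use two established results.

**Theorem B.1 (Recognition).** *Let $n\ge5$. Let $Y_k$ be a uniformly $LC^n$ sequence of closed connected topological $n$-manifolds in a Euclidean space, converging in Hausdorff distance to a compact set $Y$. If $Y$ has the disjoint discs property, then $Y\cong Y_k$ for all large $k$.*

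This combines three theorems. As $Y$ is finite-dimensional, it is an ANR homology manifold and a cell-like image of a closed $n$-manifold (Grove, Petersen and Wu, 1990, with erratum; see also Hegenbarth and Repovš, 2023, Theorems 1.9 and 1.11). Such a space is a manifold if it has the disjoint discs property (Edwards, 1980; Daverman, 1986). Sufficiently close manifolds with a common contractibility function are then homeomorphic to it (Chapman and Ferry, 1979; this form is stated in Dranishnikov, Ferry and Weinberger, §1).

**Theorem B.2 (Eventual Hurewicz; Quinn, 1979, §5; Daverman and Venema, 2009, §0.8).** *For each $n$ there is $N$ with the following property. Let $A_0\subseteq\dots\subseteq A_N$ be nonempty open subsets of a manifold. Suppose each inclusion kills all loops and all reduced homology in degrees at most $n$. Then every map $S^q\to A_0$ with $q\le n$ is null-homotopic in $A_N$.*

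We also need a quantitative form of general position.

**Lemma B.3.** *Let $M$ be a closed smooth submanifold of dimension $n\ge5$. For small $t$, any two discs in $M$ can be moved by at most $Ct$ so that their images are at least $ct$ apart.*

*Proof.* Subdivide a fixed smooth triangulation edgewise to mesh comparable to $t$. Only finitely many shapes of simplex occur. Let $\chi$ be linear on the barycentric subdivision, equal to $0$ at the barycentres of simplices of dimension at most two and to $1$ at all others. Then $\chi$ is $C/t$-Lipschitz and its zero set is the 2-skeleton.

Push the first disc into this skeleton by cellular approximation. Since $n\ge5$, the second can be perturbed off the skeleton. Then push it along join lines, within simplices, into $\{\chi=1\}$. ∎

Finally, we construct retractions onto model supports. Choose $c_0>0$ such that the nearest-point projection $\pi$ onto $M$ is defined and 2-Lipschitz within distance $c_0$ of $M$. Suppose $\operatorname{BiLip}f_k\le L_k$, and put $Y_k=f_k(M)$. By Kirszbraun's theorem, $f_k^{-1}|_{Y_k}$ has an $L_k$-Lipschitz extension to $\mathbb R^{d_{\mathcal X}}$. Composing it with $\pi$ gives a $2L_k$-Lipschitz map
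$$g_k:\{x:\operatorname{dist}(x,Y_k)\le c_0/L_k\}\to M,\qquad g_kf_k=\mathrm{id}_M.$$
Then $p_k:=f_kg_k$ is a retraction onto $Y_k$. Comparing $x$ with a nearest point of $Y_k$ gives
$$|p_k(x)-x|\le3L_k^2\operatorname{dist}(x,Y_k).\tag{B.1}$$

### B.2 Fast Approximation Forces Homeomorphic Supports

We prove the inequality in Theorem 2.1. Suppose the limit superior is below $1/(3n)$. Then there is $\theta\in(0,1)$ such that, writing
$$L_k=2^k,\qquad\lambda_k=L_k^{-\theta},\qquad\delta_k=\lambda_kL_k^{-2},\qquad\eta_k=3\lambda_k^{2n}L_k^{-3n},$$
there are maps with $\operatorname{BiLip}f_k\le L_k$ and $\rho(f_k\#\mu,\nu)\le\eta_k/3$ for all large $k$. We must show that $Y\cong M$. All indices below are taken sufficiently large. We put $m=\lfloor n/2\rfloor$ and $Y_\infty=Y$.

For $j,k\ge i$, with $k=\infty$ allowed, the triangle inequality and the definition of $\rho$ give
$$\mu\{z:\operatorname{dist}(f_j(z),Y_k)>\eta_i\}\le\eta_i.\tag{B.2}$$
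If $z\in M$ and $\operatorname{dist}(f_j(z),Y_k)=s>2\eta_i$, this set contains $B(z,s/(2L_j))$. For $j\in\{i,i+1\}$, condition (1) then gives $s\le C\lambda_i^2L_i^{-2}$.

Hence $(Y_i)$ is Cauchy in Hausdorff distance and its limit lies in $Y$. The limit also contains $Y$, by weak convergence. Summing the estimates gives
$$d_H(Y_j,Y_k)\le\delta_j\qquad(j\le k\le\infty).\tag{B.3}$$

#### B.2.1 Low-Dimensional Complexes Avoid the Misplaced Mass

On low-dimensional sets we can do much better than (B.3).

**Lemma B.4.** *Let $j\in\{i,i+1\}$, $k\ge i$, $q<n$ and $0\le b\le a\le6$, with*
$$aq+b(n-q)\le2n.$$
*Put $h=\lambda_iL_i^{-a}$ and $\tau=\lambda_iL_i^{-b}$. Any map from a finite complex of dimension at most $q$ into $M$ is homotopic in $M$, with size at most $C\tau/L_j$, to a map $\alpha'$ such that $f_j\alpha'$ lies within $h$ of $Y_k$.*

After applying $f_j$, the homotopy has size at most $C\tau$.

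*Proof.* Let $E=\{z\in M:\operatorname{dist}(f_j(z),Y_k)>h\}$, $s=h/(2L_j)$ and $t=\tau/L_j$. Take a maximal $2s$-separated subset of $E$. The open $s$-balls about its points are disjoint, and they lie in the set in (B.2) because $h\ge2\eta_i$. By (1), $E$ is therefore covered by at most $C\eta_is^{-n}$ balls of radius $2s$.

Consider
$$\widetilde E=\{x:\operatorname{dist}(x,M)\le\sqrt d\,t,\ \pi(x)\in E\}.$$
The part of $\widetilde E$ over one of these balls lies within $Cs$ of a normal $(d-n)$-ball of radius $\sqrt d\,t$. Thus $\widetilde E$ is covered by at most $C\eta_is^{-n}(t/s)^{d-n}$ balls of radius $s$.

Translate the $q$-skeleton of the cubical grid of side $t$ in $\mathbb R^d$ by a uniform vector in $[0,t]^d$. It meets a given $s$-ball with probability at most $C(s/t)^{d-q}$. It therefore meets $\widetilde E$ with probability at most
$$C\eta_is^{-n}(s/t)^{n-q}\le\frac{C\eta_iL_i^n}{h^q\tau^{n-q}}\le C\lambda_i^n<1.$$
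Choose a translate missing $\widetilde E$. By cellular approximation, deform the given map into it, keeping each point in a closed grid cube containing its initial position. Composing this deformation with $\pi$ proves the lemma. ∎

**Lemma B.5.** *Let $K$ be a finite complex of dimension at most $m$, and let $\alpha_j:K\to Y_j$ be continuous. There are maps $\alpha_k:K\to Y_k$, for $j\le k\le\infty$, with $|\alpha_k-\alpha_j|\le C\lambda_j/L_j$. If $\alpha_j$ is null-homotopic, so is $\alpha_k$ for every finite $k$.*

*Proof.* Given $\alpha_i$, apply Lemma B.4 with $(q,a,b)=(m,3,1)$. This moves $\alpha_i$, by a homotopy in $Y_i$ of size $C\lambda_i/L_i$, to a map $\alpha_i'$ within $\lambda_iL_i^{-3}$ of $Y_{i+1}$. Set $\alpha_{i+1}=p_{i+1}\alpha_i'$.

By (B.1), $|\alpha_{i+1}-\alpha_i|\le C\lambda_i/L_i$. These bounds sum geometrically, and we let $\alpha_\infty$ be the uniform limit. The last claim holds because $p_{i+1}$ is defined on all of $Y_i$, by (B.3). ∎

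**Proposition B.6.** *The set $Y$ has the disjoint discs property.*

*Proof.* Given two discs in $Y$, apply $g_j$ and then Lemma B.3 with $t=\lambda_j^{1/2}/L_j$. Next apply Lemma B.4 to each disc, with $i=j$, $k=2j$ and $(q,a,b)=(2,6,0)$. This is permitted because $n\ge6$.

The second move has size $C\lambda_j/L_j=o(t)$. After applying $f_j$, the discs are therefore at least $c\lambda_j^{1/2}L_j^{-2}$ apart, and they lie within $\lambda_jL_j^{-6}$ of $Y_{2j}$.

Since $L_{2j}=L_j^2$, the retraction $p_{2j}$ moves them by at most $3\delta_j$. Lemma B.5 then carries them into $Y$ with a further move of at most $C\lambda_j^2L_j^{-2}$. Both moves are $o(\lambda_j^{1/2}L_j^{-2})$, so the images remain disjoint. The total change from the original discs is at most $C\lambda_j^{1/2}$, which tends to zero. ∎

#### B.2.2 Control up to the Middle Dimension

For $k\ge j$, define
$$r=p_j|_{Y_k}:Y_k\to Y_j,\qquad U=p_k\cdots p_{j+1}|_{Y_j}:Y_j\to Y_k.$$

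**Lemma B.7.** *There is $e=C\lambda_j$, independent of $k$, for which the following hold.*

1. *The maps $r$ and $U$ have displacement at most $e$.*
2. *If $V\subseteq Y_k$ has diameter at most $\delta_j$, then $r(V)$ lies in a contractible subset of $Y_j$ of diameter at most $e$.*
3. *Every map $\alpha$ from a finite complex of dimension at most $m$ into $Y_k$ is homotopic in $Y_k$ to $Ur\alpha$, with size at most $e$.*

*Proof.* The first claim follows from (B.1) and (B.3). For the second, $g_j(V)$ lies in a set $M\cap B(z,3\lambda_j/L_j)$ with $z\in M$. This set is contractible for large $j$, and we take its image under $f_j$.

For the third, put $\alpha_k=\alpha$ and descend. Given $\alpha_{i+1}$, Lemma B.4 with $(q,a,b)=(m,4,0)$ moves it within $Y_{i+1}$ to a map $\alpha'_{i+1}$ within $\lambda_iL_i^{-4}$ of $Y_i$. Put $\alpha_i=p_i\alpha'_{i+1}$, so that $|\alpha_i-\alpha'_{i+1}|\le3\delta_i$. Let $\Theta_i$ be the homotopy from $\alpha_{i+1}$ to $\alpha'_{i+1}$, followed by the straight line to $\alpha_i$. It has size at most $C\lambda_i$ and stays within $3\delta_i$ of $Y_{i+1}$.

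Write $U_i=p_k\cdots p_{i+1}$, with $U_k=\mathrm{id}$. The map $U_i$ is defined within $3\delta_i$ of $Y_{i+1}$, has displacement at most $C\lambda_i$ there, and equals $U_{i+1}$ on $Y_{i+1}$. Hence $U_i\Theta_i$ joins $U_{i+1}\alpha_{i+1}$ to $U_i\alpha_i$ in $Y_k$ with size $C\lambda_i$. Concatenating gives $\alpha\simeq U\alpha_j$ with size $C\lambda_j$.

The concatenation of the $\Theta_i$ themselves stays within $4\delta_j$ of $Y_j$. Applying $p_j$ to it gives $r\alpha\simeq\alpha_j$ in $Y_j$ with size $C\lambda_j$. Applying $U$ completes the proof. ∎

#### B.2.3 Duality Controls the Remaining Dimensions

Orient $Y_j$ and $Y_k$, and retain $r$, $U$ and $e$.

**Lemma B.8.** *Let $\Gamma\subseteq\Omega\subseteq\mathbb R^{d_{\mathcal X}}$ be open, and put $\Omega'=Y_j\cap\Omega^{5e}$ and $\Gamma'=Y_j\cap\Gamma^{5e}$. Let $n-m\le q\le n$ and $\xi\in H_q(Y_k\cap\Omega,Y_k\cap\Gamma)$. There is $\zeta\in H_q(\Omega',\Gamma')$ such that*
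$$r_*\xi=(\deg r)\zeta,$$
*and such that, if $\zeta=0$, then $\xi$ vanishes in $H_q(r^{-1}\Omega',r^{-1}\Gamma')$.*

*Proof.* Poincaré–Lefschetz duality identifies $\xi$ with a class $x\in\check H^{n-q}(Y_k\setminus\Gamma,Y_k\setminus\Omega)$. The map $U$ sends $(Y_j\setminus\Gamma',Y_j\setminus\Omega')$ into this pair. Let $\zeta$ be dual to $U^*x$.

Put $(A,B)=(Y_k\setminus r^{-1}\Gamma',Y_k\setminus r^{-1}\Omega')$. We claim that $(Ur)^*x$ and $x$ agree on $(A,B)$. The sets $A$ and $B$ are at distance at least $4e$ from $\Gamma$ and $\Omega$ respectively. Triangulate $Y_k$ with mesh below $e$, and let $A_1$ and $B_1$ be the unions of the closed simplices meeting $A$ and $B$.

Both $Ur$ and the inclusion map $(A_1,B_1)$ into $(Y_k\setminus\Gamma,Y_k\setminus\Omega)$. By Lemma B.7(3), their restrictions to the $m$-skeleton are homotopic as maps of pairs. Restriction to the $m$-skeleton is injective on cohomology in degree $n-q\le m$, which proves the claim.

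Duality is natural under inclusions. The image of $\xi$ in $H_q(r^{-1}\Omega',r^{-1}\Gamma')$ is therefore $r^!\zeta$, where the transfer $r^!$ is $r^*$ conjugated by duality. Both conclusions now follow, using $r_*r^!=(\deg r)\,\mathrm{id}$ (Dold, 1972, VIII.7 and VIII.10). ∎

**Lemma B.9.** *For all large $j$ and all $k\ge j$, we have $\deg r=\pm1$.*

*Proof.* Let $q=n-m$, so that $q-1\le m$. Fix a smoothly embedded, null-homotopic $(q-1)$-sphere $\Sigma\subset M$. Choose $0<b\le c_0/2$ such that $M\cap\Sigma^{4b}$ retracts onto $\Sigma$.

Fix an index $i$ with $C\lambda_i<b$, where $C$ is the constant in Lemma B.5. Put $s=b/L_i$ and $\Gamma=(f_i(\Sigma))^s$. Composing $g_i$ with the retraction gives a map $R:\Gamma^s\to\Sigma$ with $Rf_i=\mathrm{id}_\Sigma$.

Take $j\ge i$ so large that $5e<s$, and let $k\ge j$. Lemma B.5 gives a map $\beta:\Sigma\to Y_k\cap\Gamma$ that is null-homotopic in $Y_k$ and satisfies $|\beta-f_i|<s$. A null-homotopy defines $\xi\in H_q(Y_k,Y_k\cap\Gamma)$ with $\partial\xi=\beta_*[\Sigma]$.

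Apply Lemma B.8 with $\Omega=\mathbb R^{d_{\mathcal X}}$, take boundaries, and apply $R_*$. This shows that $\deg r$ divides the degree of $Rr\beta:\Sigma\to\Sigma$. But $|r\beta-f_i|<2s$, so straight lines join $r\beta$ to $f_i|_\Sigma$ inside $\Gamma^s$. Hence $Rr\beta$ has degree one. ∎

**Proposition B.10.** *The sequence $(Y_k)$ is uniformly $LC^n$.*

*Proof.* Let $k\ge j$, let $\Omega$ be an open ball of diameter at most $\delta_j$, and put $V=Y_k\cap\Omega$. By Lemma B.7, every map from a finite complex of dimension at most $m$ into $V$ is null-homotopic in $Y_k\cap\Omega^{6e}$. The inclusion $V\subseteq Y_k\cap\Omega^{6e}$ therefore kills loops and reduced homology in degrees at most $m$.

Now let $\xi\in H_q(V)$ with $m<q\le n$. Since $q\ge n-m$, Lemma B.8 applies with $\Gamma=\emptyset$. The contractible set in Lemma B.7(2) lies in $\Omega'$, so $r_*\xi=0$. Lemma B.9 gives $\zeta=0$. Hence $\xi$ vanishes in $r^{-1}\Omega'\subseteq Y_k\cap\Omega^{6e}$.

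Since $e\to0$ as $j\to\infty$, we can nest $N$ such inclusions inside a ball of any prescribed radius. The radii used do not depend on the centre or on $k$, once $k$ is large. Theorem B.2 completes the proof. ∎

By (B.3), Propositions B.6 and B.10, and Theorem B.1, we have $Y\cong Y_k\cong M$. This proves the inequality in Theorem 2.1. ∎

### B.3 The Exponent $1/(3n)$ Is Attained

Our target pinches two points of $M$ together along a cusp. The models leave a small gap at the pinch. To control their inverses, we first bring the two preimages close together by a measure-preserving map.

**The target.** Choose a smooth chart on $M$ containing the closed ball $\overline B(0,3)\subset\mathbb R^n$ in which $\mu$ has constant density. To obtain one, replace the first coordinate of any chart by the integral of the density in that direction, then restrict and rescale. Let $a,b\in M$ correspond to $0$ and $e_1$. For small $s\ge0$, define $F_s=(G,u_s):M\to\mathbb R^{2d+1}$ by
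$$G(z)=\big(|z-b|^2(z-a),\ |z-a|^2(z-b)\big),$$
$$u_s(z)=\min\{\max(|z-a|,s^3)^{2/3},\ |z-b|\}.$$

Away from $a$ and $b$, the norms of the two components of $G$ smoothly determine $|z-b|$, and hence $G(z)$ smoothly determines $z$. At $a$ and $b$, the map $G$ vanishes and its differentials are injective with orthogonal images. Compactness therefore gives the case $s=0$ of the following estimate, even with $G$ in place of $F_0$:
$$|F_s(x)-F_s(y)|\ge c\min\{|x-y|,\ |x-a|+|y-b|+s^2,\ |x-b|+|y-a|+s^2\}.\tag{B.4}$$
The case $s>0$ follows, because $|x-a|+|y-b|\le s^2/2$ implies $u_s(x)-u_s(y)\ge s^2/2$.

Let $\nu=F_0\#\mu$. Its support is $M$ with $a$ and $b$ identified. The identified point locally separates this space, so it is not homeomorphic to $M$. Since $F_s=F_0$ outside $B(a,s^3)$,
$$\mathrm{TV}(F_s\#\mu,\nu)\le\mu(B(a,s^3))\le Cs^{3n}.\tag{B.5}$$

**The reparameterisation.** Fix $A\ge2$ and work in the chart. Put $v=(1+A^{-1})e_1/2$. Let $T$ rotate $x$ about $v$ in the first two coordinates, through an angle depending on $|x-v|$. The angle is a half-turn for $|x-v|\le(1-A^{-1})/2$, zero for $|x-v|\ge1/2$, and linear in between.

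The map $T$ acts isometrically on each sphere about $v$, so it preserves volume. It sends $e_1/A$ to $e_1$, is the identity outside $\{1/(2A)\le|x|\le2\}$, and satisfies $\operatorname{BiLip}T\le4A$. Set
$$T_j(x)=A^{1-j}T(A^{j-1}x),\qquad\varphi=T_1\cdots T_J,\qquad s=A^{-J}.$$
Extended by the identity, $\varphi$ is a $\mu$-preserving homeomorphism of $M$ with
$$\operatorname{BiLip}\varphi\le C(4A)^J,\qquad|\varphi^{-1}(a)-\varphi^{-1}(b)|\le Cs.$$
Put $f=F_s\varphi$, so that $f\#\mu=F_s\#\mu$.

**The constants.** Since $s\le(4A)^Js^2$,
$$|\varphi^{-1}(x)-\varphi^{-1}(y)|\le C(4A)^J\big(|x-a|+|y-b|+s^2\big),$$
and likewise with $a$ and $b$ exchanged. Together with (B.4) and the bound on $\operatorname{BiLip}\varphi$, this gives $\operatorname{Lip}f^{-1}\le C(4A)^J$.

For the forward bound, let $x=\varphi(z)$ lie in the chart. Let $j\in\{1,\dots,J\}$ be the largest index with $|x|<A^{-j}/2$, or $j=0$ if there is none. The maps $T_1,\dots,T_j$ are the identity near $x$, so $\varphi$ has local Lipschitz constant at most $C(4A)^{J-j}$ at $z$.

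The local constant of $F_s$ at $x$ is at most $C\max(|x|,s^3)^{-1/3}\le CA^{j+1}$. Here we use $|x|\ge A^{-j-1}/2$ if $j<J$, and $s=A^{-J}$ if $j=J$. Outside the chart, both local constants are bounded. Intrinsic and Euclidean distances on $M$ are comparable, so
$$\operatorname{BiLip}f\le L:=CA(4A)^J.$$

**The extension.** Extend $f$ and $f^{-1}$ to $L$-Lipschitz maps $\bar f$ and $\bar g$ between $\mathbb R^d$ and $\mathbb R^{2d+1}$. Define a bijection of $\mathbb R^{3d+1}$ by
$$(z,w)\mapsto(y,h),\qquad y=\bar f(z)+Lw,\quad h=(z-\bar g(y))/L.$$
Its inverse is given by $z=Lh+\bar g(y)$ and $w=(y-\bar f(z))/L$. Both maps are $5L$-Lipschitz, and $(z,0)\mapsto(f(z),0)$ for $z\in M$. This is the required bijective flow for the padded prior. Its restriction to $w=0$ is the required map on $\mathbb R^d$.

For the zero-padded target, (B.5) now gives $\Lambda(CA^{-3nJ})\le CA(4A)^J$ for all large $J$. As $\Lambda$ is nonincreasing,
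$$\limsup_{\epsilon\to0}\frac{\log\Lambda(\epsilon)}{\log(1/\epsilon)}\le\frac{\log(4A)}{3n\log A}.$$
The target does not depend on $A$, so letting $A\to\infty$ completes the proof of Theorem 2.1. ∎

This example also shows why a condition such as (1) is needed. Without reparameterisation, $F_s$ has bi-Lipschitz constant $O(s^{-2})$ and error at most $\mu(B(a,s^3))$. For a general prior with support $M$, this mass can decay arbitrarily fast.

### B.4 Gaussian Priors

We prove Theorem 2.2. Suppose the limit superior is below $1/2$. Then for some $\theta\in(0,1)$ and all large $k$, there are maps with
$$\operatorname{BiLip}f_k\le L_k=2^k,\qquad\rho(f_k\#\mu,\nu)\le\exp(-L_k^{2+3\theta}).$$
In this section put $Y_k=f_k(\mathbb R^n)$, $R_k=L_k^{1+\theta}$, $\lambda_k=L_k^{-\theta}$ and $\delta_k=L_k^{-9}$. Let $g_k$ be an $L_k$-Lipschitz extension of $f_k^{-1}$ to $\mathbb R^{d_{\mathcal X}}$. We call $|z|$ the *height* of the point $f_k(z)\in Y_k$.

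As in Cornish et al. (2020), tightness shows that each $f_k$ maps some point of a fixed ball into a fixed ball. Hence
$$|f_k(z)|\ge|z|/L_k-C.\tag{B.6}$$

**Lemma B.11.** *Let $\{j,k\}=\{i,i+1\}$ with $i$ large, let $|z|\le2R_i$, and put $z'=g_kf_j(z)$. Then*
$$|f_k(z')-f_j(z)|\le\delta_i,\qquad\big||z'|-|z|\big|\le i,\qquad\operatorname{dist}(f_j(z),Y)\le\delta_i.$$

*Proof.* First allow $|z|\le3R_i$, and let $s=L_i^{-13}$. We have
$$\mu(B(z,s))\ge w:=\exp\big(-(|z|+1)^2/2-Ci\big)\ge\exp(-CL_i^{2+2\theta}).$$
Both $w$ and $s$ are much larger than the approximation errors. So $\nu$ and $f_k\#\mu$ each give mass at least $w/2$ to $B(f_j(z),3L_is)$. This proves the third claim.

The tail bound $\mu\{|\cdot|>\sqrt n+t\}\le e^{-t^2/2}$ shows that heights above $|z|+i/2$ have mass below $w/2$. The ball therefore contains some $f_k(z'')$ with $|z''|\le|z|+i/2$. Now $|z'-z''|\le6L_i^2s$, which gives the first claim and $|z'|\le|z|+i/2+1$.

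If $|z|\le2R_i$, apply this last inequality to $z'$ with $j$ and $k$ exchanged. Since $|g_jf_k(z')-z|\le2L_i\delta_i$, we obtain $|z|\le|z'|+i$. ∎

If $n=d_{\mathcal X}$, each $f_k$ is onto, since its image is closed and, by invariance of domain, open. By (B.6), any fixed point has height at most $R_k$ for large $k$. Lemma B.11 then gives $Y=\mathbb R^n$. From now on assume $n\ge5$.

**Compactification.** Give $\mathbb R^{d_{\mathcal X}}\cup\{\infty\}$ the chordal metric of a round sphere. Put $\hat Y_k=Y_k\cup\{\infty\}\cong S^n$ and $\hat Y=Y\cup\{\infty\}$. For $t\ge R_k/8$, the points of height at least $t$, including $\infty$, form a contractible *cap*. By (B.6), its chordal diameter is at most $C\lambda_k$. Lemma B.11 and weak convergence now give $\hat Y_k\to\hat Y$ in Hausdorff distance.

Let $w_i(z)=\min\{1,\max(0,2-|z|/R_i)\}$. Define $U_i:\hat Y_i\to\hat Y_{i+1}$ and $D_i:\hat Y_{i+1}\to\hat Y_i$ by
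$$f_j(z)\mapsto f_k\big(g_kf_j(z)/w_i(z)\big),$$
with $(j,k)=(i,i+1)$ and $(i+1,i)$ respectively. The value is $\infty$ at $\infty$ and wherever $w_i=0$. By Lemma B.11, these maps are continuous and have two properties:

- A point of height at most $R_i$ moves a Euclidean distance of at most $\delta_i$, and its height changes by at most $i$.
- A point of height above $R_i$ is sent to height at least $R_i-i$.

In particular, their chordal displacement is at most $C\lambda_i$.

Join $U_iD_i$ to the identity using shortest geodesics in the latent sphere $\mathbb R^n\cup\{\infty\}$. At heights up to $3R_i/4$, these geodesics have Euclidean length at most $CL_i\delta_i$. At greater heights, they stay in the geodesically convex set $\{|z|\ge R_i/2\}\cup\{\infty\}$. The resulting homotopy in $\hat Y_{i+1}$ has chordal size at most $C\lambda_i$.

Let $D_{kj}:\hat Y_k\to\hat Y_j$ and $U_{jk}:\hat Y_j\to\hat Y_k$ be the composites. They have chordal displacement at most $C\lambda_j$. Concatenating the homotopies above gives
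$$U_{jk}D_{kj}\simeq\mathrm{id}\quad\text{with size at most }C\lambda_j.\tag{B.7}$$

**Uniform local contractibility.** Follow a point $x\in\hat Y_k$ down to $\hat Y_j$. There are two alternatives.

1. Its height is at most $R_i$ before each application of $D_i$. Then $|D_{kj}x-x|\le2\delta_j$, and $x$ lies in the bounded set $E_j=(f_j(B(0,2R_j)))^1$.
2. Its height exceeds $R_i$ at some step. This persists because $R_i-i>R_{i-1}$, so $D_{kj}x$ lies in the cap of heights at least $R_j/2$. In particular, $x$ is within chordal distance $C\lambda_j$ of $\infty$.

Given $j$, choose $j'\ge j$ so large that the second alternative, with $j'$ in place of $j$, is impossible on the 1-neighbourhood of $E_j$. Let $k\ge j'$, and let $V\subseteq\hat Y_k$ have sufficiently small chordal diameter, depending only on $j$ and $j'$.

If $V$ misses $E_j$, then $D_{kj}V$ lies in the cap. Otherwise, $V$ lies in the 1-neighbourhood of $E_j$ and has Euclidean diameter at most $\delta_{j'}$. Then $D_{kj'}V$ lies in the $f_{j'}$-image of a closed ball of radius $5L_{j'}\delta_{j'}$, which is contractible and has diameter at most $\lambda_{j'}$. In either case, (B.7) contracts $V$ within distance $C\lambda_j$ of itself. Hence $(\hat Y_k)$ is uniformly $LC^n$.

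**Disjoint discs.** Any two discs in $\hat Y$ can be approximated by discs in $\hat Y_j$ for all large $j$. To do so, triangulate finely, approximate the vertices, and extend using uniform local contractibility. Perturb the discs off $\infty$ and push them radially to heights at most $R_j/2$. This moves them by at most $C\lambda_j$.

In latent coordinates, push one disc into the 2-skeleton of the cubical grid of side $L_j^{-2}$. Push the other into the translate of that skeleton by half a diagonal. Since $2(n-2)>n$, these skeleta are at least $L_j^{-2}/2$ apart. In $Y_j$, the discs have moved by at most $C/L_j$ and are at least $L_j^{-3}/2$ apart.

Now apply $U_j,U_{j+1},\dots$. By induction, the heights at stage $i$ are at most $R_i$. The discs therefore converge to discs in $Y$ after moving at most $2\delta_j$, and their images remain disjoint. Theorem B.1 gives $\hat Y\cong S^n$, and so $Y\cong\mathbb R^n$.

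**Equality.** Define $\psi(0)=0$ and $\psi'(t)=(1+t)^{-1}(1+\log(1+t))^{-2}$. Then $\psi$ is bounded, so the image $\nu$ of $\mu$ under $z\mapsto\psi(|z|)z/|z|$ has a closed ball as its support.

Replace $\psi$ beyond $R$ by its tangent line at $R$. The resulting radial diffeomorphism has all singular values in $[\psi'(R),1]$, and hence bi-Lipschitz constant at most $R^{1+o(1)}$. Its total variation error is at most
$$\mu\{|z|>R\}=\exp\big(-(1/2+o(1))R^2\big).$$
The limit superior is thus at most $1/2$. Padding with zeros handles $d_{\mathcal X}>n$. ∎

### B.5 Arbitrary Targets Admit No Rate at Every Accuracy

We prove Proposition 2.3. Call $f\#\mu$ a *model* if $\operatorname{BiLip}f<\infty$. Let $\mathcal C$ be the $\rho$-closure of the set of models. This is a nonempty complete metric space.

For each integer $l\ge1$ and each model $f\#\mu$, choose $\epsilon<1/l$ with $\omega(\epsilon)\ge\operatorname{BiLip}f$. For fixed $l$, the union of the corresponding open $\epsilon$-balls is open and dense in $\mathcal C$.

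For each open ball $B\subset\mathbb R^{d_{\mathcal X}}$ with rational centre and radius, the measures charging $B$ form an open set. To see that it is dense, take a model $P$ and a point $x\in\operatorname{supp}P$. Uncountably many segments from $x$ into $B$ meet only at $x$. As $P$ is atomless, one of them has measure zero. A diffeomorphism supported in a thin neighbourhood of this segment moves $x$ into $B$. Composing with it gives a model that charges $B$ and is arbitrarily close to $P$.

By Baire's theorem, some measure lies in all of these countably many open dense sets. It has the required properties. ∎

### B.6 Regular Targets Admit a Rate at Every Accuracy

We prove Theorem 2.4. If it fails, there are maps $f_k$ with finite constants $L_k$ and errors $\epsilon_k$ such that $\epsilon_kL_k^{\max(3n,2a)}\to0$. Put $Y_k=f_k(M)$. Apply the argument following (B.2) in both directions, using the two lower mass bounds. This gives
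$$d_H(Y_k,Y)\le C\big(L_k\epsilon_k^{1/n}+\epsilon_k^{1/a}\big)\le\lambda_kL_k^{-2}$$
for some positive sequence $\lambda_k\to0$. Let $\sigma$ be a Lipschitz retraction onto $Y$, so that $|\sigma(x)-x|\le C\operatorname{dist}(x,Y)$ near $Y$.

For $x$ in a small ball $Y_k\cap B(x_0,s)$ with $x_0\in Y_k$, follow the segment from $x$ to $\sigma(x)$ and then the path $\sigma((1-t)x+tx_0)$. This contraction stays within $C\lambda_kL_k^{-2}$ of $Y_k$. By (B.1), composing it with $p_k$ gives a contraction in $Y_k$ of size at most $C(s+\lambda_k)$. Hence $(Y_k)$ is uniformly $LC^n$.

Given two discs in $Y$, apply $g_k$, then Lemma B.3 with $t=\lambda_k^{1/2}/L_k$, and then $f_k$. The discs move by at most $C\lambda_k^{1/2}$ and end at least $c\lambda_k^{1/2}L_k^{-2}$ apart. Applying $\sigma$ returns them to $Y$ with a move of at most $C\lambda_kL_k^{-2}$, so their images remain disjoint for large $k$. Theorem B.1 gives $Y\cong M$, a contradiction. ∎
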